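# TWO-RULE FUZZY LOGIC CONTROLLERS: CLOSED-LOOP UNIVERSALITY, FROM MOST INITIAL STATES, FOR A CLASS OF NONLINEAR PLANTS

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal approximation theorem of Wang and Mendel lets the number of fuzzy rules grow with the accuracy, and fuzzy logic controllers (FLCs) with a bounded number of rules are nowhere dense as functions. This report shows that two rules can suffice once the loop is closed.

We consider single-input control-affine plants in which the input is absent from at least one state equation, the right side of each such equation is nonzero almost everywhere, and the input gain in each other equation never vanishes. For every such plant and every $C^1$ feedback law, a static two-rule FLC reproduces the closed-loop trajectories to any accuracy over any finite horizon. It does so from all initial states in a compact set, except a subset of arbitrarily small volume. The membership functions are smooth and bell-shaped but not Gaussian, and the control signal oscillates rapidly.

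Two further results hold when the input enters only one equation. With at least three states, a law that makes the origin exponentially stable can be reproduced for all time from most states in its basin, and exponential stability is preserved. If that equation has no drift term, the finite-horizon result holds with consequents $\pm M$ for any $M$ above twice the maximum magnitude of the law. All three results apply to the ball and beam system.

## 1 INTRODUCTION

Since the experiments of Mamdani and Assilian [8], fuzzy logic controllers have been used on plants of many kinds. Wang and Mendel [14] asked why one type of controller should serve so widely. They answered by proving that FLCs with product inference, centroid defuzzification and Gaussian membership functions approximate every continuous control law on a compact set. They also noted that their argument needs unboundedly many rules, and that it does not seem to reach FLCs with a fixed number of fuzzy sets [14, Section 3, Comments 2 and 3].

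Later work supported this concern. Moser [10] proved that controllers with a bounded number of rules are nowhere dense, and concluded that universality comes from the number of rules. The theorems on universal fuzzy controllers [2,3,5] put no fixed bound on that number. Hierarchical systems [13] and recent Kolmogorov–Arnold rule systems [12] slow its growth with the dimension by changing the architecture.

A controller, however, is judged by the motion it produces. This suggests a different question: *how many rules does an ordinary FLC need to make a plant move as it would under a given control law?* For the plants of Assumption A below, and for all but an arbitrarily small volume of initial states, the answer is two. Specifically, we prove that:

1. two rules reproduce the trajectories of any $C^1$ law over any finite horizon, whatever the dimension and the accuracy (Theorem 1);
2. if the input enters one equation, there are at least three states, and the law is exponentially stabilizing, then two rules do so for all time and also stabilize (Theorem 2);
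3. if the input enters one equation and that equation has no drift, then on finite horizons any consequents above twice the maximum magnitude of the law are large enough (Theorem 3).

We know of no earlier closed-loop universality theorem for this architecture with a bounded number of rules. Theorem 4 shows that some hypothesis on the plant is necessary, and that the exceptional initial states cannot be removed from Theorem 1.

The idea is to store a large rule base in the fine structure of the membership functions. As the states move they sweep through this structure, and the plant averages the result. The complexity therefore remains in the membership functions, which depend on the law and the accuracy. We make no claim for Gaussian membership functions, sampled implementations or noisy measurements.

Several ingredients are classical. Reshaping a system by fast oscillations is the principle of dither [15] and of vibrational control [9], although here no signal is injected. Lemma 1 combines averaging for most initial states, as in Anosov [1], with the harmonic-mean rule for oscillating differential equations [11]. Labelling a cell by a sum of one-variable codes goes back to Kolmogorov [7]. The new steps are the constructions in Lemmas 3 and 4 and in Sections 4 and 5.

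Section 2 describes the control loop, and Section 3 proves the main theorem. Section 4 designs the stabilizing FLC, and Section 5 the FLC with prescribed consequents. Section 6 gives applications and limits. Section 7 summarizes.

## 2 SYSTEM DESCRIPTION OF THE FUZZY CONTROL LOOP

An FLC with $K$ rules, product inference and centroid defuzzification is a function

$$f(x)=\frac{\sum_{k=1}^K z^k\prod_{i=1}^n\mu_i^k(x_i)}{\sum_{k=1}^K\prod_{i=1}^n\mu_i^k(x_i)}.\tag{1}$$

We take the membership functions $\mu_i^k$ smooth and positive. Our rule base is always

$$R_+:\ \text{IF } x_1\text{ is }A_1^+\text{ and }\cdots\text{ and }x_n\text{ is }A_n^+,\ \text{THEN }u\text{ is }+M,$$
$$R_-:\ \text{IF } x_1\text{ is }A_1^-\text{ and }\cdots\text{ and }x_n\text{ is }A_n^-,\ \text{THEN }u\text{ is }-M.$$

The state ranges over a bounded open box $Q\subset\mathbb R^n$. Call $s(x)=\sum_i\varphi_i(x_i)$ *additive* if the $\varphi_i$ are smooth. Only their values near $\bar Q$ matter, so we may give them compact support. Choose $t_0$ outside these supports and put

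$$\mu_i^\pm(t)=\exp\big(\pm\varphi_i(t)-\lambda(t-t_0)^2\big).$$

For large $\lambda$ these functions are strictly log-concave and have height one. With them, (1) becomes

$$f(x)=M\tanh s(x).\tag{2}$$

By a *two-rule FLC* we mean a function (2) with $M>0$ and $s$ additive.

The plant is

$$\dot x=a(x)+b(x)u,\qquad u\in\mathbb R,\tag{3}$$

where $a$ and $b$ are $C^1$ near $\bar Q$.

**Assumption A:** For some $d$ with $1\le d\le n-1$:

(A1) for $i\le d$, we have $b_i\equiv0$, and $a_i\ne0$ almost everywhere in $Q$;

(A2) for $j>d$, the function $b_j$ has no zero in $\bar Q$.

This assumption is in force in Sections 3–5. We write $x=(\xi,y)$, where $\xi=(x_1,\dots,x_d)$.

A *law* on an open set $\Omega\subset Q$ is a $C^1$ function on $\Omega$. The solution of (3) with $u=g(x)$ and initial state $x^0$ is $x_g(t,x^0)$. Lebesgue measure is denoted by $\operatorname{vol}$.

**Definition 1:** A family $\mathcal F$ of laws *imitates* a law $g$ in $\Omega$ if the following holds. Let $T<\infty$ and $\epsilon>0$, and let $X$ be a compact set whose $g$-trajectories stay in $\Omega$ on $[0,T]$. Then there are $f\in\mathcal F$ and a compact $X'\subset X$, with $\operatorname{vol}(X\setminus X')<\epsilon$, such that

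$$x_f(t,x^0)\in\Omega,\qquad |x_f(t,x^0)-x_g(t,x^0)|<\epsilon\qquad(x^0\in X',\ 0\le t\le T).$$

If $\Omega$ is not mentioned, it is $Q$.

Let $N\subset\Omega$ be a closed $r$-neighborhood of the union of these $g$-trajectories. Let $\tau$ be the first time at which $x_f$ reaches $\partial N$, or $T$ if this does not happen earlier. Gronwall's inequality gives, for $t\le\tau$,

$$|x_f(t)-x_g(t)|\le C\max_{t'\le t}\left|\int_0^{t'} b(x_f)\,(f-g)(x_f)\,dt''\right|,\tag{4}$$

where $C$ does not depend on $f$. If the right side stays below $r$, then $\tau=T$. We shall often use two properties.

(P1) If $\mathcal F$ imitates every member of $\mathcal G$, and $\mathcal G$ imitates $g$, then $\mathcal F$ imitates $g$. This follows from Definition 1.

(P2) If $g$ is a uniform limit of members of $\mathcal F$, then $\mathcal F$ imitates $g$, even with $X'=X$. This follows from (4).

Finally, fix a compact interval whose interior contains every side of $\bar Q$. A *mesh* is a smooth partition of unity $\chi_0,\dots,\chi_J$ on this interval, with a node $t_c$ in the support of each nonzero $\chi_c$. It is *fine* if the supports are short. We allow $\chi_0\equiv0$.

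## 3 ANALYSIS OF THE TWO-RULE FUZZY LOGIC CONTROLLER

We enlarge the set of imitated laws in stages. The first lemma identifies what the plant feels when a law oscillates rapidly in one state. A *phase* is a variable $\theta\in\mathbb R/\mathbb Z$.

**LEMMA 1:** Let $U(x,\theta)$ be $C^1$ on $\Omega\times\mathbb R/\mathbb Z$. Fix $i$ and put $v=a_i+b_iU$. Suppose that one of the following holds.

(I) $i\le d$. In this case put $\bar u=\int_0^1U\,d\theta$.

(II) At each $x\in\Omega$, either $v(x,\cdot)$ has no zero, or $U$ is independent of $\theta$ near $x$. Put, respectively,

$$\bar u=\frac{\int_0^1(U/v)\,d\theta}{\int_0^1(1/v)\,d\theta}\qquad\text{or}\qquad \bar u=U.\tag{5}$$

Then the laws $U(x,\omega x_i)$, $\omega>0$, imitate $\bar u$ in $\Omega$.

*Proof:* In case (II), the alternatives define two open sets that cover $\Omega$. Put $W=\int_0^\theta (U-\bar u)/v\,d\theta'$ on the first and $W=0$ on the second. The two definitions of $\bar u$ agree on the overlap, as do those of $W$. Put $e=0$.

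In case (I), take $\kappa>0$ and put

$$W=\frac{a_i}{a_i^2+\kappa^2}\int_0^\theta(U-\bar u)\,d\theta',\qquad e=\frac{\kappa^2}{a_i^2+\kappa^2}.$$

In both cases $W$ is $C^1$ and periodic, and $v\,\partial_\theta W=(1-e)(U-\bar u)$.

Let $f(x)=U(x,\omega x_i)$, and take $N$ and $\tau$ as in (4) with $g=\bar u$. Differentiating $\omega^{-1}b(x)W(x,\omega x_i)$ along $x_f$ gives

$$\left|\int_0^t b\,(f-\bar u)\,dt'\right|\le\frac{C_\kappa}{\omega}+C\int_0^\tau e(x_f)\,dt'\qquad(t\le\tau).\tag{6}$$

Here $C$ depends on neither $\kappa$ nor $\omega$. Together with (4), this settles case (II).

In case (I), the only term of $\operatorname{div}(a+bf)$ with a factor $\omega$ is $\omega b_i\partial_\theta U$, which is zero. The divergence is therefore bounded on $N$ by some $D$ independent of $\omega$. By Liouville's formula, the flow has Jacobian determinant at least $e^{-DT}$ up to time $\tau$. A change of variables at each time gives

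$$\int_X\int_0^\tau e(x_f(t,x^0))\,dt\,dx^0\le T\exp(DT)\int_N e(x)\,dx.$$

By (A1), the right side tends to zero with $\kappa$. By Markov's inequality, the last term of (6) is then small outside a set of small volume, with bounds uniform in $\omega$. Choose $\kappa$ first and $\omega$ second. Apply (4), and pass to a compact subset of nearly full measure among the remaining initial states. Q.E.D.

Lemma 1 can be iterated. Suppose that $U$ has several phases, each attached to a state. Average them one at a time, requiring (I) or (II) at each step. In (II), the remaining phases count as part of the point $x$. The final average is then imitated by the laws obtained from $U$ by replacing each phase with a suitable multiple of its state. Indeed, averaging in one phase commutes with substitution in the others, so we may restore the phases in reverse order and use (P1).

A *profile* $S(t)$ is a real random variable with finitely many fixed values, whose probabilities depend smoothly on $t$. Different profiles are taken to be independent. They serve only for bookkeeping, and all our controllers are deterministic.

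A profile can be *realized* by a smooth function $\varphi(t,\theta)$. Divide the circle into consecutive arcs whose lengths are the probabilities, assign the values to the arcs, and convolve in $\theta$ with a narrow smooth probability kernel. Given $\delta>0$, a narrow enough kernel has these effects:

- $\varphi(t,\cdot)$ equals the step function outside a set of measure at most $\delta$;
- $\varphi$ lies between the smallest and largest values of $S$;
- $\varphi(t,\cdot)=0$ whenever $S(t)$ is surely zero.

**LEMMA 2:** Let $s$ be additive and let $S_1,\dots,S_d$ be profiles. The law

$$M\,\mathbb E\tanh\Big(s(x)+\sum_{i\le d}S_i(x_i)\Big)\tag{7}$$

is imitated by two-rule FLCs with the same $M$. These FLCs can be taken equal to $M\tanh s(x)$ wherever all the $S_i(x_i)$ are surely zero.

*Proof:* Realize $S_i$ by $\varphi_i$ and attach $\theta_i$ to $x_i$. Apply Lemma 1(I) repeatedly to

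$$M\tanh\Big(s(x)+\sum_{i\le d}\varphi_i(x_i,\theta_i)\Big).$$

Its average is within $2Md\delta$ of (7). Substituting $\theta_i=\omega_ix_i$ gives a function of the form (2). Now use (P1) and (P2). Q.E.D.

The next lemma stores an arbitrarily large rule base in (7). Given a mesh and a cell $c\in\{0,\dots,J\}^d$, put

$$\chi_c(\xi)=\prod_{i\le d}\chi_{c_i}(x_i),\qquad w(\xi)=\prod_{i\le d}\chi_0(x_i).$$

The zero cell is treated separately for use in Section 4.

**LEMMA 3:** For each cell $c\neq0$, let $\Psi_c$ be continuous and nondecreasing on a compact interval $I$. For every $\delta>0$ there are arbitrarily large $M$ and $\Lambda$, and profiles $S_1,\dots,S_d$, such that

$$\Big|M\,\mathbb E\tanh\Big(\Lambda s+\sum_{i\le d}S_i(x_i)\Big)-\sum_{c\ne0}\chi_c(\xi)\Psi_c(s)-w(\xi)M\tanh\Lambda s\Big|\le\delta\tag{8}$$

for all $\xi$ and all $s\in I$. Moreover, $S_i(t)$ is surely zero wherever $\chi_0(t)=1$.

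*Proof:* Each $\Psi_c$ is uniformly close to a constant plus a staircase with small upward steps. A constant can be produced by a step placed outside $I$. Hence, for all large $\Lambda$, each $\Psi_c$ is within $\delta/3$ of a finite sum of terms

$$\alpha_k\tanh(\Lambda s-\beta_k),\qquad\alpha_k>0.$$

Fix $\Lambda$, and number the terms of all the cells by a single index $k$. Let $c(k)$ be the cell of term $k$. Let $I_k=\{i:c_i(k)\ne0\}$, which is nonempty.

Choose real codes $\gamma_{ik}$ for $i\in I_k$, and $\gamma_{i*}$ for $i\le d$, whose rational linear relations are exactly those generated by

$$\sum_{i\in I_k}\gamma_{ik}=0\quad\text{for each }k.\tag{9}$$

To do so, omit one code for each $k$, take all the others rationally independent, and solve (9). Put

$$\eta_k=\big(2^{|I_k|-1}\alpha_k/M\big)^{1/|I_k|},$$

with $M$ so large that $\sum_k\eta_k\le1$.

Each coordinate $i\le d$ now makes its own independent draws. It first draws $c_i$ with probability $\chi_{c_i}(x_i)$. If $c_i=0$, then $S_i=0$. Otherwise it draws a fair sign $\varepsilon_i$ and a symbol. Each $k$ with $c_i(k)=c_i$ is drawn with probability $\eta_k$, and the symbol $*$ takes the remaining probability. For a large number $R$, set

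$$S_i=R\varepsilon_i\gamma_{ik}-\beta_k/|I_k|\quad\text{for symbol }k,\qquad S_i=R\varepsilon_i\gamma_{i*}\quad\text{for symbol }*.$$

Let $Z$ be the coefficient of $R$ in $\sum_iS_i$. Let $B_k$ be the event that all $i\in I_k$ draw the symbol $k$ and equal signs. Then

$$\Pr(B_k)=\frac{\alpha_k}{M}\prod_{i\in I_k}\chi_{c_i(k)}(x_i).$$

By the choice of codes, $Z=0$ exactly when no $*$ is drawn and $B_k$ holds for every symbol $k$ that is drawn. We split the first term of (8) into four parts.

1) No symbol is drawn. This contributes $wM\tanh\Lambda s$.

2) $Z=0$ and exactly one distinct symbol $k$ is drawn. This has probability $\chi_{c(k)}\alpha_k/M$, and it contributes $\chi_{c(k)}\alpha_k\tanh(\Lambda s-\beta_k)$. The sum over $k$ is within $\delta/3$ of $\sum_{c\ne0}\chi_c\Psi_c$.

3) $Z=0$ and at least two distinct symbols are drawn. Two different events $B_k$ are either disjoint or independent. This part is therefore at most $(\sum_k\alpha_k)^2/M$ in magnitude. Fix $M$ so large that this is below $\delta/3$.

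4) $Z\ne0$. Reversing all the signs negates $Z$, and preserves both the probability and the terms $\beta_k/|I_k|$. The outcomes thus pair into sums $\tanh(h+RZ)+\tanh(h-RZ)$, where $h$ is bounded and $Z$ takes finitely many values. These sums tend to zero uniformly as $R\to\infty$.

A large enough $R$ gives (8). Q.E.D.

A *monotone law* is a law $\Psi(\xi,s(x))$, where $s$ is additive and $\Psi$ is $C^1$ on $\mathbb R^d\times\mathbb R$ and nondecreasing in its last argument. Its dependence on $\xi$ is arbitrary.

**COROLLARY 1:** Two-rule FLCs imitate every monotone law.

*Proof:* Take a fine mesh with $\chi_0\equiv0$. Put $\xi^c=(t_{c_1},\dots,t_{c_d})$ and $\Psi_c=\Psi(\xi^c,\cdot)$. By Lemma 3, the monotone law is a uniform limit of laws (7). Apply Lemma 2, (P1) and (P2). Q.E.D.

It remains to obtain arbitrary dependence on $y$. Oscillations in these states could trap the motion, because the input acts on them directly. We prevent this with a strong alternating drive of mean zero, timed by $x_1$.

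**LEMMA 4:** Let $\Psi(\xi,s(x))$ be a monotone law, let $S_{d+1},\dots,S_n$ be profiles, and put

$$h(x)=\mathbb E\,\Psi\Big(\xi,\ s(x)+\sum_{j>d}S_j(x_j)\Big).\tag{10}$$

(a) Monotone laws imitate $h$.

(b) Suppose that $d=n-1$ and that $S_n(y)$ is surely zero for $|y|\le r$. For $r'>0$, let

$$\Omega=Q\setminus\{|\xi|\le r',\ |y|\ge r\}.$$

Then $h$ is imitated in $\Omega$ by monotone laws $\tilde\Psi(\xi,\tilde s(x))$ such that $\tilde\Psi=\Psi$ for $|\xi|\le r'/2$ and $\tilde s=s$ for $|y|\le r$.

*Proof:* (a) Realize $S_j$ by $\varphi_j$ with tolerance $\delta$, attach $\theta_j$ to $x_j$, and put

$$G=\Psi\Big(\xi,\ s(x)+\sum_{j>d}\varphi_j(x_j,\theta_j)\Big).$$

Then $|G|\le B$ on $Q$, with $B$ independent of $\delta$. The ordinary mean of $G$ over its phases is $h+O(\delta)$.

Attach a further phase $\theta_0$ to $x_1$. Choose smooth periodic functions $p$ and $q$ with

$$|p|\le1,\quad\int p=0,\quad0\le q\le1,\quad\int q\ge1-\delta,\quad |p|=1\text{ on }\operatorname{supp}q.$$

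For large $A$, let

$$U=Ap(\theta_0)+q(\theta_0)G.\tag{11}$$

We first average $\theta_n,\dots,\theta_{d+1}$ by (5). If $\theta_0\notin\operatorname{supp}q$, there is locally no dependence on these phases. If $\theta_0\in\operatorname{supp}q$, then $U$ and its successive weighted averages are within $B$ of $\pm A$. By (A2), each speed $v$ then has magnitude at least a constant times $A$, and it varies with the phase by $O(1)$. So (II) holds at every step, and the normalized weights in (5) are $1+O(1/A)$.

The term $Ap$ passes unchanged through these averages. Their result is $Ap+qh+O(\delta+1/A)$. Averaging $\theta_0$ by (I) leaves $h+O(\delta+1/A)$.

When the phases are replaced by multiples of their states, (11) is a monotone law, since $q\ge0$. Lemma 1, (P1) and (P2) prove (a).

(b) Take a smooth cutoff $0\le\psi(\xi)\le1$ that equals one for $|\xi|\le r'/2$ and zero for $|\xi|\ge r'$. Replace $U$ by $\psi G+(1-\psi)U$. At each point of $\Omega$, either $|\xi|>r'$ and nothing has changed nearby, or $|y|<r$ and $G=h$ is independent of $\theta_n$ nearby. Thus (II) and the final error bound still hold in $\Omega$. The resulting monotone laws have the stated form. Q.E.D.

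From here on, a *target law* is a function $g$ that is $C^1$ near $\bar Q$. We extend it to a compactly supported $C^1$ function on $\mathbb R^n$.

**THEOREM 1:** Let the plant satisfy Assumption A, and let $g$ be any target law. Let $T<\infty$, and let $X$ be a compact set whose $g$-trajectories stay in $Q$ on $[0,T]$. For every $\epsilon>0$ there are a two-rule FLC $f$ and a compact $X'\subset X$, with $\operatorname{vol}(X\setminus X')<\epsilon$, such that

$$|x_f(t,x^0)-x_g(t,x^0)|<\epsilon\qquad(x^0\in X',\ 0\le t\le T).$$

*Proof:* Take a fine mesh with $\chi_0\equiv0$. Give each pair $(j,c)$, with $j>d$ and $1\le c\le J$, its own power of three $N_{jc}$. Let $S_j(t)$ equal $\pm N_{jc}$ with probability $\chi_c(t)/2$ each.

Balanced ternary expansions are unique. Hence the value of $S=\sum_{j>d}S_j$ determines all the indices $c_{d+1},\dots,c_n$ that were drawn. Using disjoint bumps in $s$, choose a $C^1$ function $H(\xi,s)$ with bounded $\partial_sH$ such that

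$$H(\xi,S)=g(\xi,t_{c_{d+1}},\dots,t_{c_n})$$

for every outcome.

For large $L$, the function $\Psi=Ls+H$ is nondecreasing in $s$. Since $\mathbb ES=0$, the added term disappears on averaging:

$$\mathbb E\,\Psi(\xi,S)=\sum_{c_{d+1},\dots,c_n}g(\xi,t_{c_{d+1}},\dots,t_{c_n})\prod_{j>d}\chi_{c_j}(x_j).$$

This has the form (10), and it tends uniformly to $g$ as the mesh is refined. Lemma 4(a), Corollary 1, (P1) and (P2) complete the proof. Q.E.D.

We add three remarks.

1) An FLC with one rule is constant, so the number two is optimal. The construction also uses only two fuzzy sets per input.

2) The theorem is consistent with [10]. The function $f$ need not be close to $g$. Only its accumulated effect on the plant is close to that of $g$.

3) The FLC has no memory, timer or dither input. The motion of the plant supplies all the oscillations.

## 4 DESIGN OF A STABILIZING TWO-RULE FUZZY LOGIC CONTROLLER

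Averaging fails at an equilibrium, where the states stop moving. To obtain stability we remove the oscillations near the origin. A change in one membership function affects a whole slab of the state space, and the local clauses of Lemmas 2–4 allow for this.

**THEOREM 2:** Let Assumption A hold with $d=n-1$ and $n\ge3$. Suppose that $0\in Q$, $a(0)=0$, the target law satisfies $g(0)=0$, and the Jacobian of $a+bg$ at $0$ is Hurwitz. Let $X$ be a compact set whose $g$-trajectories stay in $Q$ and tend to $0$. For every $\epsilon>0$ there are a two-rule FLC $f$ and a compact $X'\subset X$, with $\operatorname{vol}(X\setminus X')<\epsilon$, such that:

(a) the origin is locally exponentially stable under $f$;

(b) for $x^0\in X'$, we have $x_f(t,x^0)\to0$, and $|x_f(t,x^0)-x_g(t,x^0)|<\epsilon$ for all $t\ge0$.

*Proof:* Changing the sign of $u$ if necessary, assume $b_n>0$. Choose a positive definite $V=x^TPx$ with $\dot V_g\le-|x|^2$ near $0$. The subscript indicates the input used. The linear function $\sigma(x)=-(Px)_n/P_{nn}$ is additive, and

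$$\dot V_u=\dot V_g-2P_{nn}b_n\,\sigma\,(u-g).$$

Call a value $u$ *good* at $x$ if $\dot V_u\le-|x|^2/2$. The good values form a convex set. Since $|g|\le C|x|$, completing the square gives a $\Gamma>0$ such that, near $0$, every $u$ with $\sigma u\ge\Gamma\sigma^2$ is good. The value $g(x)$ is also good.

By an ellipsoid we mean a sublevel set of $V$. Choose an ellipsoid $E$ such that the preceding statements hold on its dilate $2E\subset Q$, and such that $2E$ has diameter less than $\epsilon/4$.

We construct four successive laws. Each follows its predecessor within $\epsilon/4$ until a time after which both trajectories remain in $2E$. On four occasions we discard initial states of volume less than $\epsilon/4$, always keeping a compact set.

*Step 1: a law of the form (10).* Take a smooth cutoff $0\le\zeta(\xi)\le1$, equal to one near $0$, with $\operatorname{supp}\zeta\times\{0\}\subset\operatorname{int}E$. Take a mesh in which $\chi_0=1$ on $[-r,r]$ and $\operatorname{supp}\chi_0\subset[-2r,2r]$. Put

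$$h=\chi_0(y)\big[\zeta\Gamma\sigma+(1-\zeta)g(\xi,0)\big]+\sum_{j\ge1}\chi_j(y)g(\xi,t_j).$$

This is $(1-\chi_0\zeta)g+\chi_0\zeta\Gamma\sigma$ plus two errors:

$$\chi_0(1-\zeta)\big(g(\xi,0)-g\big),\qquad\sum_{j\ge1}\chi_j\big(g(\xi,t_j)-g\big).$$

The main part is good on $E$, and for small $r$ it equals $g$ outside $E$. The first error is $O(r)$ and vanishes on a neighborhood of $0$ that does not depend on $r$. The second vanishes for $|y|\le r$, and it becomes arbitrarily small as the rest of the mesh is refined.

Choose $r$ first and the rest of the mesh second. We obtain $\dot V_h\le-|x|^2/4$ on $E$, with $h-g$ as small as we wish outside $E$. By compactness, all the $g$-trajectories lie in $\operatorname{int}E$ at some common time. By (4), the $h$-trajectories follow them until they enter $E$, and they then tend to $0$.

To write $h$ in the form (10), take $R>\max_{\bar Q}|\sigma|$. Let $S_n(y)$ equal $0$ with probability $\chi_0(y)$, and $\pm3Rj$ with probability $\chi_j(y)/2$ each. Put

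$$G_0(\xi,s)=\zeta\Gamma s+(1-\zeta)g(\xi,0),\qquad G_{\pm j}(\xi,s)=g(\xi,t_j),$$

$$\Psi(\xi,s)=\sum_{|j|\le J}\pi_j(s)\big(Lj+G_j(\xi,s)\big).$$

Here $(\pi_j)$ is a smooth partition of unity on $\mathbb R$ with $\pi_j=1$ for $|s-3Rj|\le R$. In each gap the weight passes monotonically from one index to the next, and beyond the extreme intervals it is constant.

For large $L$, the function $\Psi$ is nondecreasing in $s$. The terms $Lj$ cancel in the mean, so $h=\mathbb E\Psi(\xi,\sigma+S_n)$. Also, $\Psi(\xi,s)=\Gamma s$ when $\zeta(\xi)=1$ and $|s|\le R$.

*Step 2: a monotone law.* Under any $C^1$ law, the initial states whose trajectories meet the line $\xi=0$ form a null set. Indeed, the backward flow presents them as a $C^1$ image of a two-dimensional set, and $n\ge3$. After a small discard, the trajectories therefore keep a positive distance from this line over any given finite horizon.

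Choose an ellipsoid $E_1\subset E\cap\{|y|<r\}$ and a time by which all the $h$-trajectories have entered it. After a discard, they satisfy $|\xi|>r'$ until that time, for some $r'>0$. Decrease $r'$ so that $\zeta=1$ for $|\xi|\le r'$. The trajectories now stay forever in the set $\Omega$ of Lemma 4(b).

Choose an ellipsoid $E_2\subset E_1\cap\{|\xi|<r'/4\}$ and a time $T_2$ at which they all lie in $\operatorname{int}E_2$. After another discard, Lemma 4(b) gives a monotone law $u_1=\tilde\Psi(\xi,\tilde s)$ whose trajectories follow them into $\operatorname{int}E_2$ at time $T_2$. For $x\in E_2$,

$$\tilde s(x)=\sigma(x),\qquad\tilde\Psi(\xi',\sigma(x))=\Gamma\sigma(x)\quad\text{whenever }|\xi'|\le r'/2.\tag{12}$$

In particular, $u_1$ is good on $E_2$.

*Step 3: a law of the form (7).* After a third discard, the $u_1$-trajectories satisfy $|\xi|>r''>0$ on $[0,T_2]$. Take a new fine mesh with $\chi_0=1$ near $0$. Apply Lemma 3 with $\Psi_c=\tilde\Psi(\xi^c,\cdot)$, and put

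$$u_2=M\,\mathbb E\tanh\Big(\Lambda\tilde s+\sum_{i\le d}S_i\Big).$$

If the mesh is fine enough, then $w=0$ for $|\xi|>r''$. On that set, a fine mesh and a small $\delta$ make $u_2$ as close to $u_1$ as we wish. By (P2), the $u_2$-trajectories follow those of $u_1$ into $\operatorname{int}E_2$.

On $E_2$, (8) and (12) show that $u_2$ is within $\delta$ of

$$(1-w)\Gamma\sigma+wM\tanh\Lambda\sigma.$$

This value is good when $M$ and $\Lambda$ are large. Choose an ellipsoid $E_3\subset E_2\cap\{w=1\}$, which depends on the mesh but not on $\delta$. On $E_3$ we have $u_2=M\tanh\Lambda\sigma$ exactly. A small enough $\delta$ therefore gives $\dot V_{u_2}\le-|x|^2/4$ throughout $E_2$. All the remaining trajectories lie in $\operatorname{int}E_3$ at some time $T_3$.

*Step 4: the FLC.* After a last discard, Lemma 2 gives a two-rule FLC $f$ whose trajectories follow those of $u_2$ into $E_3$ at time $T_3$. On $E_3$ it equals $M\tanh\Lambda\sigma$, which is good. Thus $E_3$ is invariant, and $V$ decays exponentially there. This proves (a). Adding the four errors proves (b). Q.E.D.

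## 5 DESIGN OF A TWO-RULE FUZZY LOGIC CONTROLLER WITH PRESCRIBED CONSEQUENTS

In Theorems 1 and 2, the number $M$ may be very large, because Lemma 3 stores the law in rare events. We now remove this defect when the actuated equation has no drift.

With $M$ fixed, the stored law produces only a weak input. However, a weak input acting across a thin layer can determine most of the travel time. We use such layers to set the average speed of $y$.

**THEOREM 3:** Let Assumption A hold with $d=n-1$ and $a_n\equiv0$. Fix any $M>2\max_{\bar Q}|g|$. Then the conclusion of Theorem 1 holds, for all $X$, $T$ and $\epsilon$, with consequents exactly $\pm M$.

*Proof:* Extend $g$ so that $\sup|g|<M/2$, and put

$$k_\pm=\frac M2\pm g,\qquad H_\pm=\frac{k_\pm}{M-k_\pm}.$$

Then

$$g=\frac{k_+-k_-}{2},\qquad1+\frac1{H_\pm}=\frac M{k_\pm}.\tag{13}$$

The functions $H_\pm$ lie between two positive constants. Let $C>1$ exceed the ratio of these constants. Take a fine mesh with $\chi_0\equiv0$, and define

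$$\Psi(\xi,\pm j)=\pm C^jH_\pm(\xi,t_j),\qquad j=1,\dots,J.$$

Linear interpolation gives a continuous function that is nondecreasing in $s\in[-J,J]$.

Let $\delta>0$ be small. Apply Lemma 3 on a separate fine mesh with $\chi_0\equiv0$, and write $\rho$ for the reciprocal of the multiplier it supplies. We obtain

$$\Phi(\xi,s)=\mathbb E\tanh\Big(\Lambda s+\sum_{i\le d}S_i(x_i)\Big),\qquad|\Phi/\rho-\Psi|\le\delta\quad(|s|\le J),$$

and we may require $2\rho C^J\le\delta$. The function $\Phi$ increases in $s$ and tends uniformly to $\pm1$ as $s\to\pm\infty$. Choose $R>J$ with $\pm\Phi(\xi,\pm R)\ge1-\delta$.

Let the profile $S_n(y)$ take each of the values $j-R$ and $R-j$ with probability $\rho C^j\chi_j(y)$, and the value $0$ otherwise. Realize it by $\varphi(y,\theta)\in[1-R,R-1]$. Then

$$\Phi_+:=\Phi(\xi,\varphi+R)\ge\Phi(\xi,1)>0,\qquad\Phi_-:=\Phi(\xi,\varphi-R)\le\Phi(\xi,-1)<0.$$

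These bounds are uniform and do not depend on the tolerance of the realization. Every value of $S_n+R$ other than $1,\dots,J$ is at least $R$. So, for a small enough tolerance,

$$\int_0^1\frac{d\theta}{\Phi_+}=\sum_j\frac{\rho C^j\chi_j(y)}{\Phi(\xi,j)}+1+O(\delta)=\sum_j\frac{\chi_j(y)}{H_+(\xi,t_j)}+1+O(\delta).$$

By (13), the harmonic mean of $M\Phi_+$ is as close to $k_+$ as we wish. In the same way, that of $M\Phi_-$ is close to $-k_-$.

We now alternate the two directions. Choose a smooth partition of unity $q_+,p_+,p_-,q_-$ on the circle such that:

- each of $q_\pm$ equals one on a set of measure at least $1/2-\delta$;
- $p_-=q_-=0$ on $\operatorname{supp}q_+$;
- $p_+=q_+=0$ on $\operatorname{supp}q_-$.

It suffices to pass the weight around the circle in the order $q_+,p_+,p_-,q_-,p_-,p_+$. Attach the argument $\theta_0$ of these functions to $x_1$, attach $\theta$ to $y$, and put

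$$U=M\big(q_+\Phi_++p_+-p_-+q_-\Phi_-\big).$$

Then $|U|\le M$. It is positive on $\operatorname{supp}q_+$, negative on $\operatorname{supp}q_-$, and locally independent of $\theta$ elsewhere. Since $v=b_nU$, condition (II) holds for $\theta$, and (5) is the harmonic mean on these two supports. Averaging $\theta_0$ next gives a law as close as we wish to $(k_+-k_-)/2=g$. Hence the laws $U(x,\omega_0x_1,\omega y)$ constructed in this way imitate $g$.

Fix one of them. Let the profile $S_0(x_1)$ take the values $\Lambda R$, $R'$, $-R'$, $-\Lambda R$ with probabilities $q_+,p_+,p_-,q_-$, evaluated at $\omega_0x_1$. As $R'\to\infty$,

$$M\,\mathbb E\tanh\Big(\Lambda\varphi(y,\omega y)+S_0(x_1)+\sum_{i\le d}S_i(x_i)\Big)\longrightarrow U(x,\omega_0x_1,\omega y)$$

uniformly. Since $S_0+S_1$ is again a profile, the left side has the form (7) with the prescribed $M$. Lemma 2, (P1) and (P2) finish the proof. Q.E.D.

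## 6 APPLICATION TO NONLINEAR PLANTS AND LIMITS OF THE RESULTS

The ball and beam system [6], which is the test plant of [14], is

$$\dot x_1=x_2,\qquad\dot x_2=B(x_1x_4^2-G\sin x_3),\qquad\dot x_3=x_4,\qquad\dot x_4=u,$$

with positive constants $B$ and $G$. It satisfies Assumption A with $d=3$, and $a_4\equiv0$. Theorems 1 and 3 therefore apply to every target law.

For the zero reference, the law of [6] is smooth for $|x_3|<\pi/2$, vanishes at the origin, and has a Hurwitz linearization. Theorem 2 applies to it on boxes around the origin whose closures lie in that region.

A sinusoidal reference can be included through the states $\dot r_1=r_2$ and $\dot r_2=-(\pi/5)^2r_1$. Theorems 1 and 3 then apply with $d=5$. Volume is measured jointly in the initial states of the plant and the reference.

More generally, consider a $C^1$ plant $\dot\xi=F(\xi,y)$, not necessarily affine in its input $y$. Drive it in incremental form, so that the FLC reads $(\xi,y)$ and sets $\dot y=u$. Theorems 1 and 3 apply whenever each $F_i$ is nonzero almost everywhere. For analytic $F$, this excludes only states that never move.

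The last theorem gives two limits on these results. We use Forster's theorem [4] in the following form: a real matrix with the strict sign pattern of an $m\times m$ Hadamard matrix has rank at least $\sqrt m$.

**THEOREM 4:** (a) Consider the plant $\dot x_1=0$, $\dot x_2=u$ on $(0,1)^2$, which violates (A1). For every $K$ there is a smooth law that the FLCs (1) with at most $K$ rules do not imitate.

(b) Theorem 1 is false if one requires $X'=X$.

*Proof:* (a) Take a Hadamard matrix $(H_{kl})$ of order $m>K^2$. Take disjoint closed intervals $I_1,\dots,I_m\subset(0,1)$ of length $\ell$, with midpoints $y_1,\dots,y_m$. Choose a smooth $g$ equal to $H_{kl}$ on $I_k\times I_l$.

Let $J_{kl}$ be the closed interval between $y_l$ and $y_l-H_{kl}\ell/8$. Put $X=\bigcup_{k,l} I_k\times J_{kl}$ and $T=\ell/4$. Each $g$-trajectory from $I_k\times J_{kl}$ ends at least $\ell/8$ beyond $y_l$, in the direction $H_{kl}$.

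Suppose that an FLC $f$ satisfies Definition 1 with $\epsilon<\ell^2/8$. By Fubini's theorem, for each $k$ there is $\xi_k\in I_k$ such that $X'$ meets $\{\xi_k\}\times J_{kl}$ for every $l$. The scalar equation $\dot y=f(\xi_k,y)$ then has a solution passing $y_l$ in the direction $H_{kl}$. Hence $f(\xi_k,y_l)$ has sign $H_{kl}$.

The numerator of (1), evaluated at these points, is a matrix of rank at most $K<\sqrt m$. This contradicts Forster's theorem.

(b) The plant $\dot x_1=1$, $\dot x_2=x_2(1-x_2)$, $\dot x_3=u$ satisfies Assumption A on any box. Take a large box, the law $g=x_2\cos x_1$, and the initial states $(0,1,0)$ and $(0,0,0)$. Under $g$, the difference of their third coordinates is $\sin t$.

For a two-rule FLC, $f(x_1,1,x_3)-f(x_1,0,x_3)$ always has the sign of $\varphi_2(1)-\varphi_2(0)$. By the scalar comparison principle, the difference of the third coordinates under $f$ never changes sign. One of the two trajectories therefore has error at least $1/2$ somewhere on $[0,2\pi]$. Q.E.D.

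## 7 CONCLUSIONS

For plants satisfying Assumption A, and outside an arbitrarily small volume of initial states, this report has shown that: (1) two rules reproduce the finite-horizon trajectories of every $C^1$ law; (2) with one actuated equation and at least three states, two rules reproduce an exponentially stabilizing law for all time and preserve stability; and (3) with one actuated equation and no drift in it, the finite-horizon result needs only consequents above twice the maximum magnitude of the law. For these plants, the growth of the rule base in [14] is needed to approximate the control law as a function, but it is not needed to reproduce the motion.

The constructions give no useful bounds on the oscillation frequencies. We have not shown that the conclusions of Theorems 2 and 3 can hold for the same FLC, or that the factor two in Theorem 3 is optimal. Plants in which the input enters every state equation remain open unless they are driven in incremental form.
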